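# Using Simultaneous Abstractions for Unit Propagation in DQBF Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vivification, unit propagation look-ahead, and the detection of resolution asymmetric tautologies all need a fast test of whether a formula implies a clause. For dependency quantified Boolean formulas (DQBFs), Wimmer and Hu obtained such a test by running unit propagation with universal reduction on one abstraction of the formula.

We show that many abstractions can be propagated together and can exchange their units. For each fixed $k\ge1$ this gives a sound polynomial-time test. It accepts every clause that their test accepts, and also clauses that no iteration of their test reaches. For $k=2$ it decides implication exactly on Horn QBFs and on DQBFs with a satisfiable 2-CNF matrix. We also prove a dichotomy. Fix finitely many sign patterns for clauses, closed under shortening and including implications. On the satisfiable DQBFs with these patterns, either one of our tests is exact, or implication is EXPTIME-hard and no polynomial-time test is exact.

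## 1. Introduction

Solvers for propositional satisfiability (SAT) rely heavily on simplifying their input. So do solvers for quantified Boolean formulas (QBFs), whose decision problem is PSPACE-complete [21]. Dependency quantified Boolean formulas (DQBFs) go one step further and list for each existential variable the universal variables that it may read. Deciding them is NEXPTIME-complete [17].

A survey of DQBF preprocessing is given in [24]. Vivification [19], unit propagation look-ahead (UPLA) [14], and the (D)QRAT rules [12, 4] all ask whether a clause $C$ is implied. The usual test assumes $\neg C$ and searches for a conflict by unit propagation. Universal reduction produces more conflicts, but some of them are spurious. For QBF, Lonsing and Biere [15] and Lonsing and Egly [16] avoided these by *abstraction*, which treats certain universal variables as existential. Wimmer and Hu [23] proved the corresponding theorem for DQBF: it suffices to abstract the variables on which $C$ depends.

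An abstracted variable, however, stays abstracted for the whole run, even after propagation has reached a literal that does not depend on it. If $C$ depends on all universal variables, the test is purely propositional. As a result, it misses implied clauses even for satisfiable QBFs whose clauses are binary and Horn. Without quantifiers this cannot happen.

In this paper, we propagate in many abstractions at once. A literal passes from one abstraction to another whenever the two are compatible on the dependencies of that literal. This yields tests $\mathsf T_1,\mathsf T_2,\dots$, where $\mathsf T_k$ takes time $L^{O(k)}$ on inputs of length $L$. We prove the following.

- Every $\mathsf T_k$ is sound and subsumes the test of [23] (Theorem 2). On a formula with three clauses, $\mathsf T_1$ accepts a clause that no sequence of applications of that test can add (Theorem 3).
- The converse of soundness holds for Horn formulas whose prefix has width at most $k$, which include all Horn QBFs. For $k\ge2$ it also holds, under arbitrary prefixes, for satisfiable 2-CNF matrices and for matrices consisting of units, implications, and negative clauses of length at most $k$ (Theorem 4).
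- For Horn formulas, an exponent linear in the width is necessary, and without a width bound implication is EXPTIME-complete (Theorem 5). In contrast, their satisfiability is decidable in polynomial time [5].
- Consider the satisfiable DQBFs defined by a set of sign patterns that is closed under shortening and includes implications. Either some $\mathsf T_k$ is exact on them or implication is NP-hard. For finite sets, it is even EXPTIME-hard in the second case (Theorem 6).

We then strengthen all three applications in [23]. The resulting redundancy property also uses the inner literals that DQRAT⁺ discards.

Several ingredients come from earlier work. Literals labelled with partial universal assignments occur in instantiation-based solvers and calculi [11, 3], and several copies of the matrix are used for refutation in [10]. Our labels can also refer to the unknown assignment that falsifies $C$. The Horn case builds on the observation of Bubeck and Kleine Büning [5] that assignments with at most one zero suffice for satisfiability. The dichotomy is modelled on Schaefer's [20].

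For general QBFs, there is an inferentially complete calculus [22], and equivalence of solution sets is PSPACE-complete [18]. Other work compares QRAT⁺ with QRAT as refutation systems [6], or strengthens DQBF calculi by extension variables and dependency schemes [7, 8]. The DQRAT system in [8] checks implication by propositional unit propagation. Our results concern the implication test itself, and we claim no separation from these proof systems.

## 2. Foundations

We write $\mathcal A(V)$ for the set of assignments $V\to\{0,1\}$. Clauses are sets of literals.

**Definition 1 (DQBF).** A DQBF $\Psi=\Pi:\varphi$ has a prefix $\Pi$ and a matrix $\varphi$. The prefix declares a set $X$ of universal variables and a set of existential variables $y$, each with a dependency set $D_y\subseteq X$. The matrix is a set of non-tautological clauses over these variables. A *QBF* is a DQBF whose dependency sets form a chain.

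Let $\operatorname{dep}(x)=\{x\}$ for $x\in X$ and $\operatorname{dep}(y)=D_y$ for existential $y$. A literal has the dependencies of its variable, and $\operatorname{dep}(C)=\bigcup_{\ell\in C}\operatorname{dep}(\ell)$. Tested clauses use only variables of the prefix. We write $L$ for the length of the input $(\Psi,C)$.

A formula is *Horn* (*dual Horn*) if each clause has at most one positive (negative) literal. Universal literals are counted here too.

**Definition 2 (Semantics).** A *candidate* $s$ consists of one function $s_y:\mathcal A(D_y)\to\{0,1\}$ for each existential variable $y$. It extends every $\mu\in\mathcal A(X)$ to an assignment $s[\mu]$ of all variables. It is a *Skolem function* if every $s[\mu]$ satisfies $\varphi$, and $\Psi$ is *satisfiable* if it has one.

We write $\Psi\vDash C$ if $s[\mu]$ satisfies $C$ for all Skolem functions $s$ and all $\mu$. Formulas with the same Skolem functions are *equivalent* ($\equiv$).

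Thus $\Psi\vDash C$ holds if and only if $\Psi\equiv\Pi:\varphi\wedge C$.

**Definition 3 (Kernel, Width).** The *kernel* [4] of $x\in X$ is the intersection $\ker(x)$ of all dependency sets that contain $x$. If there are none, $\ker(x)=X$. The *width* of $\Psi$ is the largest number of kernels that are pairwise incomparable under inclusion.

Every QBF has width at most 1.

**Definition 4 (Unit Propagation, Abstraction, DQAT [23]).** Unit propagation repeats two steps:

- *Universal reduction* removes a universal literal from a clause if no existential literal of that clause depends on it.
- For an existential unit clause $\{\ell\}$, the clauses containing $\ell$ are deleted and $\neg\ell$ is removed from the others.

An empty clause is a *conflict*. For $W\subseteq X$, the *abstraction* $\operatorname{abs}(\Psi,W)$ removes $W$ from all dependency sets and makes its members existential with empty dependency sets. A clause $C$ has property *DQAT* with respect to $\Pi:\varphi$ if unit propagation on $\operatorname{abs}(\Pi:\varphi\wedge\neg C,\operatorname{dep}(C))$ reaches a conflict.

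**Theorem 1 ([23, Theorem 1]).** *If $C$ has DQAT with respect to $\Pi:\varphi$, then $\Pi:\varphi\equiv\Pi:\varphi\wedge C$.*

This is the result that we strengthen. For the comparison we record what a run of this test looks like.

**Lemma 1.** *Consider unit propagation on $\operatorname{abs}(\Pi:\varphi\wedge\neg C,\operatorname{dep}(C))$.*

1. *Each processed unit $\ell$ is the negation of a literal of $C$, or it belongs to a clause of $\varphi$ whose other literals are negations of earlier units or literals over $X\setminus(\operatorname{dep}(C)\cup\operatorname{dep}(\ell))$.*
2. *If a conflict occurs, then some processed unit belongs to $C$, or some clause of $\varphi$ consists of negations of processed units and literals over $X\setminus\operatorname{dep}(C)$.*

*Proof.* Take the original clause that has become unit or empty. It is a unit clause of $\neg C$ or a clause of $\varphi$. Each literal it has lost was falsified by a unit or was reduced. Only variables in $X\setminus\operatorname{dep}(C)$ can be reduced. A surviving literal $\ell$ was present during all these reductions, so it does not depend on the reduced variables. ∎

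## 3. Preprocessing Techniques

We first develop the new test and determine where it is exact. The three applications follow in Sections 3.4 to 3.6.

### 3.1. Simultaneous Abstractions

Suppose that a Skolem function falsifies $C$ at some unknown $\lambda\in\mathcal A(X)$. This also constrains its values at other assignments, which we describe relative to $\lambda$.

**Definition 5 (View).** A *view* is a map $w:X\to\{0,1,\bullet,*\}$. For $\lambda\in\mathcal A(X)$, let $[w]_\lambda$ be the nonempty set of all $\mu\in\mathcal A(X)$ with

$$\mu(x)=w(x)\ \text{ if } w(x)\in\{0,1\},\qquad \mu(x)=\lambda(x)\ \text{ if } w(x)=\bullet .$$

The view with constant value $\bullet$ is also written $\bullet$.

The symbol $\bullet$ marks an abstracted variable, and $*$ marks one that remains universal.

**Definition 6 (Propagation over Views).** Let $\Psi=\Pi:\varphi$ be a DQBF, $C$ a clause, and $F$ a set of views containing $\bullet$. We derive *facts* $\ell@w$, where $\ell$ is a literal and $w\in F$. A literal $\kappa$ is *refuted in $w$* if $\neg\kappa@w$ has been derived. It is *free in $w$* if it is universal and $w(\operatorname{var}(\kappa))=*$. The following rules are applied until no new fact arises.

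- **Assumption.** Derive $\neg\ell@\bullet$ for $\ell\in C$.
- **Constant.** Derive $x@w$ if $w(x)=1$, and $\neg x@w$ if $w(x)=0$.
- **Propagation.** For $\ell\in K\in\varphi$, derive $\ell@w$ if every $\kappa\in K\setminus\{\ell\}$ is refuted in $w$, or is free in $w$ with $\operatorname{var}(\kappa)\notin\operatorname{dep}(\ell)$.
- **Transfer.** From $\ell@w$ derive $\ell@w'$ if $w(x)\in\{*,w'(x)\}$ for all $x\in\operatorname{dep}(\ell)$.

There is a *conflict* if, for some $w\in F$, two facts $\ell@w$ and $\neg\ell@w$ are derived, or every literal of some clause of $\varphi$ is refuted or free in $w$.

**Lemma 2.** *Let $s$ be a Skolem function for $\Psi$ such that $s[\lambda]$ falsifies $C$. If $\ell@w$ is derived, then $s[\mu]$ satisfies $\ell$ for all $\mu\in[w]_\lambda$. Moreover, there is no conflict.*

*Proof.* We use induction on the derivation. The claim is immediate for Assumption and Constant.

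For Propagation, let $\mu\in[w]_\lambda$, and let $R$ be the set of literals of $K\setminus\{\ell\}$ that are not refuted. Since $K$ is not a tautology, we can change $\mu$ on the variables of $R$ to obtain an assignment $\nu$ that falsifies $R$. These variables are marked $*$, so $\nu\in[w]_\lambda$. By induction, $s[\nu]$ falsifies all of $K\setminus\{\ell\}$, and hence it satisfies $\ell$. As $\mu$ and $\nu$ agree on $\operatorname{dep}(\ell)$, so does $s[\mu]$.

For Transfer, let $\mu\in[w']_\lambda$. On $\operatorname{dep}(\ell)$, the assignment $\mu$ meets all requirements of $w$. So it agrees there with some $\nu\in[w]_\lambda$, and $\ell$ has the same value under $s[\mu]$ and $s[\nu]$.

Complementary facts are impossible because $[w]_\lambda\neq\emptyset$. If all literals of a clause of $\varphi$ were refuted or free in $w$, we could choose $\nu\in[w]_\lambda$ falsifying the free ones. Then $s[\nu]$ would falsify the clause. ∎

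**Definition 7 (The Tests $\mathsf T_k$).** For $k\ge1$, let $F_k$ consist of all views obtained as follows.

1. Choose a set $W$ that is $X$, $\operatorname{dep}(C)$, or a union of at most $k$ kernels.
2. Choose $b\in\{0,1,*\}$. Put $\bullet$ on $W$ and $b$ on $X\setminus W$.
3. Overwrite at most $k$ entries arbitrarily.

The test $\mathsf T_k$ *accepts* $C$ with respect to $\Psi$ if propagation over $F_k$ has a conflict.

**Theorem 2 (Main Theorem).** *Let $\Psi=\Pi:\varphi$ be a DQBF, $C$ a clause, and $k\ge1$.*

1. *If $\mathsf T_k$ accepts $C$, then $\Psi\equiv\Pi:\varphi\wedge C$. If it derives $\kappa@\bullet$, then $\Psi\vDash C\vee\kappa$.*
2. *If $C$ has DQAT, then $\mathsf T_k$ accepts $C$. For every unit $\kappa$ processed by the DQAT test, $\mathsf T_k$ derives $\kappa@\bullet$.*
3. *$\mathsf T_k$ runs in time $L^{O(k)}$.*

*Proof.* The first statement follows from Lemma 2, since $[\bullet]_\lambda=\{\lambda\}$.

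For the second, let $w\in F_k$ be $\bullet$ on $\operatorname{dep}(C)$ and $*$ elsewhere. The assumptions transfer from $\bullet$ to $w$. By Lemma 1(1) and induction, $\kappa@w$ is derived for every processed unit $\kappa$, and this fact transfers back to $\bullet$. By Lemma 1(2), a conflict of the DQAT test gives a conflict in $w$.

For the third, let $n=|X|$. Then $|F_k|\le3\,((n+1)^k+2)\,(4n+1)^k$. There are at most $2L|F_k|$ facts. Finding a new fact or a conflict takes time polynomial in $L|F_k|$. ∎

The improvement is strict already for QBF.

**Example 1.** Consider

$$\forall x\,\exists a(\emptyset)\,\exists y(x)\,\exists z(x):\ (\neg y\vee a)\wedge(\neg a\vee z)\wedge(\neg z\vee x)$$

and $C=\neg y$. The abstraction is propositional, and the all-one assignment satisfies it together with $\neg C$. So $C$ does not have DQAT. The test $\mathsf T_1$ derives $y@\bullet$, $a@\bullet$, $a@*$, and $z@*$. The last clause then gives a conflict.

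For DQBF, repeating the DQAT test does not close the gap.

**Theorem 3.** *Let $\Psi=\Pi:\varphi$ be the formula*

$$\forall x_1\forall x_2\,\exists a(x_1)\,\exists b(x_2)\,\exists c(x_2)\,\exists d(x_1):\ (\neg a\vee c)\wedge(\neg b\vee d)\wedge(\neg c\vee\neg d\vee\neg x_1\vee\neg x_2).$$

*Then $\mathsf T_1$ accepts $C=\neg a\vee\neg b$. No sequence of DQAT clause additions, universal reductions, and clause deletions under the prefix $\Pi$ produces $C$ or a subclause of $C$.*

*Proof.* Write views as pairs. From $a@(\bullet,\bullet)$ we obtain $a@(\bullet,*)$, then $c@(\bullet,*)$, and then $c@(*,*)$. Symmetrically we obtain $d@(*,*)$. The third clause gives a conflict.

Let $G$ be the set of assignments of all six variables that satisfy

$$\varphi\wedge(\neg a\vee\neg d\vee\neg x_1)\wedge(\neg b\vee\neg c\vee\neg x_2).$$

An *$x_1$-flip* negates $x_1$ and sets $a:=0$ and $d:=b$. An *$x_2$-flip* negates $x_2$ and sets $b:=0$ and $c:=a$. An $x_i$-flip changes only variables $v$ with $x_i\in\operatorname{dep}(v)$.

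Both flips map $G$ into $G$. After an $x_1$-flip, the first, second, and fourth clause hold by construction. The fifth is unaffected, and it implies the third because $d=b$. The other flip is symmetric.

We claim that if $\psi$ is true throughout $G$ and $C'$ has DQAT with respect to $\Pi:\psi$, then $C'$ is true throughout $G$. Otherwise, the set $G'$ of members of $G$ that falsify $C'$ is nonempty. It is closed under $x_i$-flips for $x_i\notin\operatorname{dep}(C')$.

By induction, each processed unit $\ell$ is true throughout $G'$. This is clear if $\neg\ell\in C'$. If not, take the clause from Lemma 1(1) and any member of $G'$. Use flips to falsify the literals of that clause over $X\setminus(\operatorname{dep}(C')\cup\operatorname{dep}(\ell))$. The result lies in $G'$, gives $\ell$ the same value, and falsifies every other literal of the clause. So $\ell$ is true.

In particular, no processed unit belongs to $C'$. By Lemma 1(2), flips then produce a member of $G'$ that falsifies a clause of $\psi$. This contradiction proves the claim.

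Flips also show that universal reduction preserves truth throughout $G$. Hence every clause produced is true throughout $G$. But $G$ contains the assignment $x_1=x_2=0$, $a=b=c=d=1$, which falsifies $C$. ∎

Resolvents have DQAT, so resolution with universal reduction cannot derive $C$ either. The refutational incompleteness of Q-resolution for DQBF was shown in [2].

### 3.2. Exactness

We call a test *exact* on $\Psi$ if it accepts precisely the clauses implied by $\Psi$. To prove exactness, we take a refutation of the exponentially large universal expansion and replay it in few views.

**Definition 8 (Conflict Tree).** Fix $\Psi=\Pi:\varphi$, a clause $C$, and $\lambda\in\mathcal A(X)$. A *conflict tree for $\lambda$* is a finite tree in which each node $t$ has a clause $K_t$ and an assignment $\mu_t\in\mathcal A(X)$, subject to the following conditions.

- Either $K_t\in\varphi$ and $\mu_t$ falsifies its universal literals, or $t$ is an *assumption node*. In the latter case, $K_t=\{\neg\ell\}$ for an existential $\ell\in C$, and $\mu_t=\lambda$.
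- Each edge $tt'$ carries an existential variable $y$ that occurs with opposite signs in $K_t$ and $K_{t'}$. The assignments $\mu_t$ and $\mu_{t'}$ agree on $D_y$.
- Each existential variable of $K_t$ is carried by exactly one edge at $t$.

**Lemma 3.** *Let $\varphi$ be Horn, or a propositionally satisfiable 2-CNF. If $\Psi\vDash C$ and $\lambda$ falsifies the universal literals of $C$, then there is a conflict tree for $\lambda$.*

*Proof.* Introduce a propositional variable $y^\sigma$ for each existential $y$ and each $\sigma\in\mathcal A(D_y)$. Assignments of these variables correspond to candidates. For an existential literal $\ell$ over $y$, let $\ell^\mu$ be the literal of the same sign over $y^{\mu|_{D_y}}$.

Let $\Phi$ contain the clause $\{\ell^\mu:\ell\in K\text{ existential}\}$ for each $K\in\varphi$ and each $\mu$ that falsifies the universal literals of $K$. Add the units $\neg\ell^\lambda$ for existential $\ell\in C$. A model of $\Phi$ would be a Skolem function that falsifies $C$ at $\lambda$. So $\Phi$ is unsatisfiable.

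Propositional unit propagation refutes $\Phi$. If $\varphi$ is Horn, this holds because $\Phi$ is Horn. In the 2-CNF case, suppose that propagation ends without a conflict. Every clause not yet satisfied has two unassigned literals, so it is a copy of a clause of $\varphi$ without universal literals. Give each unassigned $y^\sigma$ the value of $y$ in a fixed propositional model of $\varphi$. This satisfies $\Phi$, a contradiction.

Now start with a node for the falsified clause. For each of its literals, attach a new node for the clause that propagated the opposite literal, and continue with the remaining literals of that clause. The process ends because it moves to earlier propagation steps. Label each node with a clause and an assignment from which its member of $\Phi$ arose. The result is a conflict tree. ∎

For $x\in X$, delete from a conflict tree all edges whose variable does not depend on $x$. We call the remaining connected components *$x$-components*. Such a component is *anchored* if it contains an assumption node. The value $\mu_t(x)$ is constant on each $x$-component, and it equals $\lambda(x)$ on anchored ones.

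An *occurrence* is a pair $(t,u)$ with a universal literal $u\in K_t$. It is anchored if the $\operatorname{var}(u)$-component of $t$ is. A choice of views $w_t$, one for each node, is *adapted* if for every $x\in X$:

- $w_t(x)$ is constant on each $x$-component and equals $\bullet$ on anchored ones;
- $w_t(x)=\mu_t(x)$ whenever $x$ has an unanchored occurrence at $t$.

**Lemma 4.** *Suppose that a conflict tree has adapted views in $F$, and propagate over $F$. If $u$ is refuted in $w_t$ for every occurrence $(t,u)$, there is a conflict. If this holds for all occurrences except $(t_0,u_0)$, then $u_0@w_{t_0}$ is derived.*

*Proof.* Root the tree at $t_0$, or anywhere in the first case. The ends of an edge carrying $y$ lie in the same $x$-component for all $x\in D_y$. Their views therefore agree on $D_y$, and facts about $y$ transfer along the edge.

For a non-root node $t$, let $\ell_t\in K_t$ be the literal belonging to the edge to its parent. We derive $\ell_t@w_t$, working from the leaves upwards. For an assumption node we have $w_t=\bullet$, and Assumption applies. For any other node, the facts transferred from its children refute the other existential literals. The universal literals are refuted by hypothesis, so Propagation applies.

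In the same way, all existential literals at the root are refuted. In the second case, Propagation gives $u_0@w_{t_0}$. In the first case, the whole root clause is refuted. This is a conflict with a clause of $\varphi$ or with an assumption. ∎

**Theorem 4 (Exactness).** *The test $\mathsf T_k$ is exact on $\Psi=\Pi:\varphi$ in each of the following cases.*

- *(a) $\varphi$ is Horn and $\Psi$ has width at most $k$.*
- *(b) $k\ge2$, $\varphi$ is Horn, and each clause with more than two literals consists of at most $k$ literals, all negative.*
- *(c) $k\ge2$ and $\varphi$ is a propositionally satisfiable 2-CNF.*

*Cases (a) and (b) also hold with all signs reversed. In particular, $\mathsf T_1$ is exact on Horn and dual Horn QBFs.*

*Proof.* Soundness is Theorem 2. Suppose that $\Psi\vDash C$ but $\mathsf T_k$ has no conflict. Define $\lambda(x)=1$ if and only if $x@\bullet$ is derived. Then $\lambda$ satisfies every universal literal derived in $\bullet$, so it falsifies the universal literals of $C$. Lemma 3 provides a conflict tree for $\lambda$. We will show:

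1. At most one anchored occurrence is positive.
2. There are adapted views in $F_k$.

These two statements give a contradiction. Unanchored occurrences are refuted by the Constant rule. For an anchored occurrence $(t,\neg x)$ we have $\lambda(x)=\mu_t(x)=1$. So $x@\bullet$ is derived, and it transfers to $w_t$. Since there is no conflict, Lemma 4 shows that an anchored positive occurrence $(t_0,x_0)$ exists and that $x_0@w_{t_0}$ is derived. This fact transfers to $\bullet$, whence $\lambda(x_0)=1$. But $\lambda(x_0)=\mu_{t_0}(x_0)=0$.

It remains to prove the two statements. Let the tree have $m$ nodes. It has $m-1$ edges, so its clauses contain $2(m-1)$ existential literals in total, of which $m-1$ are positive. If $\varphi$ is Horn, exactly one node therefore lacks a positive existential literal. Only this node can contain a positive universal literal, and it contains at most one. This proves statement 1 in cases (a) and (b).

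*Case (a).* Put $w_t(x)=\bullet$ on anchored $x$-components. If there is an unanchored positive occurrence $(t_0,x_0)$, put $w_t(x_0)=0$ on the $x_0$-component of $t_0$. Set all other entries to 1. An occurrence $(t,\neg x_0)$ cannot lie in that component, because it requires $\mu_t(x_0)=1$. So the views are adapted.

Let $W_t=\{x:w_t(x)=\bullet\}$. For an assumption node, $W_t=X$. For any other node $t$ and any $x\in W_t$, there is a path from $t$ to an assumption node whose edge variables all depend on $x$. They then depend on all of $\ker(x)$, so $x\in\ker(x)\subseteq W_t$.

Hence $W_t$ is the union of the maximal kernels that it contains. These are pairwise incomparable, so there are at most $k$ of them. Outside $W_t$, the view $w_t$ equals 1 with at most one exception. Thus $w_t\in F_k$.

*Cases (b) and (c).* All nodes but one have at most two literals, and the remaining node has at most $k$. Subtracting the $2(m-1)$ existential literals leaves at most $k$ occurrences. Let $Z$ be the set of their variables. Put $w_t(x)=\mu_t(x)$ if $x\in Z$ and the $x$-component of $t$ is unanchored, and put $w_t(x)=\bullet$ otherwise. These views are adapted and differ from $\bullet$ in at most $k$ entries. This proves statement 2.

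Finally, in case (c), an anchored occurrence requires an assumption node, which has only one literal. The tree then has at most $2m-1$ literals and hence at most one occurrence. This proves statement 1.

Reversing all signs and exchanging 0 and 1 preserves the rules and $F_k$. This gives the dual cases. ∎

Adding clauses never destroys a conflict. So on an arbitrary DQBF, $\mathsf T_k$ accepts every clause implied by a subformula covered by Theorem 4, without having to find that subformula.

### 3.3. Limits of Polynomial-Time Tests

We now show that the restrictions in Theorem 4 reflect the complexity of implication itself. All reductions below produce satisfiable formulas and ask about a unit clause $\neg g$.

Two of them share the following pattern. A *rule* is a clause $v_1\wedge\dots\wedge v_m\to y$ with variables $v_i$ and an existential head $y$. The matrix consists of rules, some negative *goal clauses*, and the clauses $\neg g\vee\neg x$ for all $x\in X$. Here $D_g=X$, and $g$ is not the head of a rule.

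Consider the candidates that satisfy all rules and make $g$ true at the all-zero assignment $\mathbf 0$. They include the constant-one candidate and are closed under pointwise conjunction. So there is a least one, $s^\circ$. It makes $g$ true only at $\mathbf 0$. For $y\ne g$, minimality gives $s^\circ_y(\sigma)=1$ exactly if the body of a rule with head $y$ is true under $s^\circ[\mu]$ for some extension $\mu$ of $\sigma$.

A Skolem function that makes $g$ true somewhere does so at $\mathbf 0$, and hence it lies above $s^\circ$. As the goal clauses are negative,

$$\Psi\vDash\neg g\iff s^\circ[\mu]\text{ falsifies a goal clause for some }\mu. \tag{1}$$

The next construction adapts the usual tableau simulation by Datalog programs (see [9]).

**Lemma 5.** *There is a constant $\gamma$ with the following property. Fix a deterministic one-tape Turing machine $M$. Given an input $z$ and $r\ge1$, let $N=|z|+2$. In time $O((rN)^\gamma)$ one can construct a satisfiable Horn DQBF $\Psi$ of width $2r$ with at most two negative literals per clause. If $M$ halts on $z$ in fewer than $N^r$ steps, then $\Psi\vDash\neg g$ if and only if $M$ accepts $z$.*

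*Proof.* Let $H=N^r$. We may assume that the head starts at cell 0 and never moves to the left of it, and that halting configurations repeat. For $0\le i,p<H$, let $\tau(i,p)$ be the symbol in cell $p$ at time $i$, including the state if the head is there. For a fixed function $\delta$,

$$\tau(i+1,p)=\delta\bigl(\tau(i,p-1),\tau(i,p),\tau(i,p+1)\bigr).$$

Positions can be read modulo $H$, since the head does not leave the first $H$ cells.

*Registers.* For $1\le j\le 2r$, register $j$ consists of the universal variables $x_{j,1},\dots,x_{j,N-1}$. Its *digit* under $\mu$ is its number of leading zeros. The first $r$ digits encode a time $i(\mu)$ in base $N$, and the others encode a position $p(\mu)$.

Besides $g$, introduce $h$ with empty dependency set and, for $0\le c<N$, a variable $f_{j,c}$ with dependency set $\{x_{j,1},\dots,x_{j,c}\}$. Add the clauses $\neg g\vee\neg x$ and the rules $g\to h$ and $g\to f_{j,c}$. No other rule will have these heads. Under $s^\circ$, the variable $h$ is true, and $f_{j,c}$ says that digit $j$ is at least $c$.

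Hence $f_{j,c}\wedge x_{j,c+1}$ says that digit $j$ equals $c$, where the second conjunct is omitted for $c=N-1$. A *pattern* $\alpha$ prescribes the digits of some registers. Let $B_\alpha$ be the conjunction of the corresponding expressions.

*Initial row.* For every symbol $a$, introduce $P_a$ and $P_a^{-1},P_a^0,P_a^1$, all with dependency set $X$. Add $B_\alpha\to P_a$ in two situations:

- $\alpha$ prescribes time 0 and a position $p<N$, and $a=\tau(0,p)$;
- $\alpha$ prescribes time 0 and a nonzero value for one position digit other than the lowest, and $a$ is the blank.

These are at most $rN$ rules.

*Transitions.* A *move* is a pair $(\alpha,\beta)$ of patterns on the same set $J$ of registers. It replaces $\alpha$ by $\beta$ and keeps all other digits. Incrementing an $r$-digit number is a union of at most $rN$ moves. There is one for each place and value of the digit at which the carry stops, and one more if overflow wraps around. Decrementing uses the inverse moves. Thus, for $d\in\{-1,0,1\}$, the map

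$$(i,p)\mapsto(i+1,\,(p-d)\bmod H),\qquad i<H-1,$$

is a union of at most $(rN)^2$ moves.

For each $d$, each such move, and each symbol $a$, introduce a new variable $q$ that depends on exactly the registers outside $J$. Add

$$P_a\wedge B_\alpha\to q,\qquad q\wedge B_\beta\to P_a^d .$$

Finally, add all rules $P_a^{-1}\wedge P_b^0\wedge P_e^1\to P_{\delta(a,b,e)}$, and a goal clause $\neg h\vee\neg P_a$ for each symbol $a$ with an accepting state.

*Correctness.* Under $s^\circ$, the variable $q$ is true at $\mu$ exactly if $P_a$ is true at some assignment that matches $\alpha$ and agrees with $\mu$ outside the registers $J$. We claim that $P_a$ is true at $\mu$ exactly if $a=\tau(i(\mu),p(\mu))$.

No move leads to time 0, so only the initial rules apply there. At time $i+1$ and position $p$, induction shows that $P_a^d$ is true exactly if $a=\tau(i,p+d)$. The rules for $\delta$ then give the claim. By (1), $\Psi\vDash\neg g$ if and only if $M$ accepts.

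Setting $g$, $h$, and all $f_{j,c}$ to 0 and the other existential variables to 1 gives a Skolem function. To shorten long bodies, repeatedly replace two conjuncts $v_1,v_2$ by a new variable $v$ with dependency set $X$ and add $v_1\wedge v_2\to v$. Restricted to the old variables, the Skolem functions stay the same. The kernels are the sets $\{x_{j,1},\dots,x_{j,c}\}$ with $c\ge1$, so the width is $2r$. The construction takes time polynomial in $rN$, with a degree that does not depend on $M$. ∎

**Theorem 5 (Horn Formulas).**

1. *Deciding $\Psi\vDash C$ for Horn DQBFs is EXPTIME-complete. Hardness holds for satisfiable $\Psi$ with at most two negative literals per clause and unit clauses $C$.*
2. *There is an $\varepsilon>0$ such that, for all sufficiently large $k$, implication for Horn DQBFs of width at most $k$ cannot be decided in deterministic time $O(L^{\varepsilon k})$.*

*Proof.* Hardness follows from Lemma 5 with $r$ polynomial in $|z|$. For membership, apply Theorem 4(a) with $k=\max(1,|X|)$, propagating over all $4^{|X|}$ views.

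For the second statement, let $r=\lfloor k/2\rfloor$ and $m=\lfloor(r-1)/2\rfloor\ge2$. By the time hierarchy theorem [1], some language lies in $\mathrm{DTIME}(n^m)\setminus\mathrm{DTIME}(n^{m-1})$. A one-tape machine decides it in $O(n^{2m})$ steps, which is fewer than $(n+2)^r$ for large $n$. By Lemma 5, an implication algorithm with running time $O(L^e)$, $e\ge1$, decides this language in time $O(n^{\gamma e})$. Hence $e>(m-1)/\gamma$, and this bound grows linearly in $k$. ∎

The exponent in Theorem 2 is therefore optimal up to a constant factor among tests that satisfy Theorem 4(a). It also follows that no fixed $\mathsf T_k$ subsumes all the others.

**Definition 9 (Shape Class).** The *shape*, or sign pattern, of a clause with $p$ positive and $q$ negative literals is $(p,q)$. A *shape set* is a componentwise downward closed set $\Gamma\subseteq\mathbb N^2$ that contains $(1,1)$. For $\omega\in\{1,2,\dots,\infty\}$, the class $\mathcal C(\Gamma,\omega)$ consists of the satisfiable DQBFs of width at most $\omega$ whose clauses have shapes in $\Gamma$.

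**Theorem 6 (Dichotomy).** *For every shape set $\Gamma$ and every $\omega$, either some $\mathsf T_k$ is exact on all of $\mathcal C(\Gamma,\omega)$, or implication is NP-hard on this class. If $\Gamma$ is finite and $\omega=\infty$, then in the second case implication is EXPTIME-hard, and no polynomial-time test is exact.*

*Proof.* If $\Gamma$ has no shape of length three, Theorem 4(c) applies. So assume that it has one.

Suppose first that $\Gamma$ contains both $(2,0)$ and $(0,2)$. Take any DQBF $\Phi$, introduce $g$ with empty dependency set, and add $\neg g$ to every clause. The result is satisfiable, and it implies $\neg g$ exactly if $\Phi$ is unsatisfiable.

Split its clauses into clauses of length at most three in the usual way. Then give each variable $v$ a complement $\bar v$, defined by $(v\vee\bar v)\wedge(\neg v\vee\neg\bar v)$. All these auxiliary variables are existential with dependency set $X$, so the Skolem functions on the old variables are preserved. Using complements, we can choose the sign of each literal freely and bring all shapes into $\Gamma$. The construction maps QBFs to QBFs. By [21, 17], implication is PSPACE-hard for every $\omega$ and coNEXPTIME-hard for $\omega=\infty$. This gives both hardness claims.

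Otherwise we may assume by symmetry that $(2,0)\notin\Gamma$, so all formulas are Horn. For finite $\omega$, Theorem 4(a) applies. Let $\omega=\infty$. If $(1,2)\in\Gamma$, Theorem 5 gives EXPTIME-hardness. If $(1,2)\notin\Gamma$, all clauses of length at least three are negative, and for finite $\Gamma$ Theorem 4(b) applies.

In the remaining case, $\Gamma$ is infinite and contains every shape $(0,q)$. Let $K_1\wedge\dots\wedge K_m$ be a propositional CNF over $X=\{x_1,\dots,x_n\}$. Introduce existential variables $g(X)$, $h(\emptyset)$, $f_i(x_i)$, and $c_j(X)$. The matrix contains:

- the clauses $\neg g\vee\neg x_i$ and the rules $g\to h$ and $g\to f_i$;
- the rule $x_i\to c_j$ if $x_i\in K_j$, and the rule $f_i\to c_j$ if $\neg x_i\in K_j$;
- the goal clause $\neg h\vee\neg c_1\vee\dots\vee\neg c_m$.

It is satisfied by $g=h=f_i=0$ and $c_j=1$. Under $s^\circ$ we have $h=1$ and $f_i=\neg x_i$, and $c_j$ has the value of $K_j$. By (1), $\neg g$ is implied exactly if the given CNF is satisfiable. So implication is NP-hard.

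The last claim of the theorem follows from $\mathrm P\ne\mathrm{EXPTIME}$. ∎

Theorem 6 concerns exactness on whole classes. On individual formulas outside the tractable classes, another polynomial-time test may accept clauses that $\mathsf T_k$ rejects.

### 3.4. Vivification

Theorem 2 lets vivification use $\mathsf T_k$ in place of the DQAT test. Theorem 4 adds a guarantee about the result.

**Theorem 7 (Vivification).** *Let $\Psi=\Pi:\varphi\wedge C$.*

1. *If $\mathsf T_k$ accepts $C'\subsetneq C$ with respect to $\Psi$, then $\Psi\equiv\Pi:\varphi\wedge C'$.*
2. *If $\mathsf T_k$ accepts $C$ with respect to $\Pi:\varphi$, then $\Psi\equiv\Pi:\varphi$.*
3. *Suppose that $\Psi$ is satisfiable and covered by Theorem 4. In time $L^{O(k)}$, these steps produce an equivalent formula in which removing any literal or clause changes the set of Skolem functions.*

*Proof.* The first two statements follow from Theorem 2, since $C'$ subsumes $C$. For the third, try removing single literals and single clauses until no attempt succeeds. Each success shrinks the formula, so $O(L^2)$ tests suffice. Every formula used in a test is satisfiable and stays in the same case of Theorem 4. Hence all the tests are exact. ∎

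### 3.5. Unit Propagation Look-Ahead

For a variable $v$, let $U^1$ be the set of literals $\kappa$ for which $\mathsf T_k$ derives $\kappa@\bullet$ when testing $\neg v$. Define $U^0$ in the same way by testing $v$. By Theorem 2(2), these sets contain the corresponding sets of [23].

**Theorem 8 (UPLA).** *If $\mathsf T_k$ accepts $v$ or $\neg v$, then $\Psi$ implies that literal. Every literal in $U^0\cap U^1$ is implied. If $\kappa\in U^1$ and $\neg\kappa\in U^0$, then both clauses of $v\leftrightarrow\kappa$ are implied.*

*Proof.* The first claim is Theorem 2(1). That statement also gives $\Psi\vDash\neg v\vee\kappa$ for $\kappa\in U^1$, and $\Psi\vDash v\vee\kappa$ for $\kappa\in U^0$. The other claims follow. ∎

### 3.6. Identifying Redundant Clauses

Outer resolvents omit the literals of the partner clause that are not determined by the variables outer to the pivot. We keep these literals and evaluate them at a second assignment. This corresponds to renaming variables apart in first-order redundancy criteria, as used by Kiesl and Suda [13].

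**Definition 10 (Full Resolvent).** Let $\Psi=\Pi:\varphi$, let $C$ be a non-tautological clause, and let $\ell\in C$. Put $S=\operatorname{dep}(\ell)$ if $\ell$ is existential. Put $S=\ker(x)\setminus\{x\}$ if $\ell$ is a literal over $x\in X$.

For each variable $v$, let $v'=v$ if $\operatorname{dep}(v)\subseteq S$. Otherwise let $v'$ be a new variable with the same quantifier, where $D_{y'}=\{x':x\in D_y\}$. Let $\Psi^S$ be the DQBF over the old and new variables with matrix $\varphi\wedge\varphi'$.

For $D\in\varphi$ with $\neg\ell\in D$, the *full resolvent* is

$$E=\begin{cases}C\cup(D\setminus\{\neg\ell\})' & \text{if $\ell$ is existential,}\\ (C\setminus\{\ell\})\cup\{\neg\ell,\ell'\}\cup(D\setminus\{\neg\ell\})' & \text{if $\ell$ is universal.}\end{cases}$$

Removing the literals over new variables from $E$ gives a clause $E_0$.

The clause $E_0$ is the outer resolvent of [4, 23]. In their terminology, $C$ has *DQIOR* on $\ell$ if $\Psi\vDash E_0$ for all such $D$. It has *DQRAT⁺* on $\ell$ if all these $E_0$ have DQAT.

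**Definition 11 ($\mathrm{DQRAT}^k$).** The clause $C$ has property $\mathrm{DQRAT}^k$ on $\ell$ if, for every $D\in\varphi$ containing $\neg\ell$, the test $\mathsf T_k$ accepts $E_0$ with respect to $\Psi$ or accepts $E$ with respect to $\Psi^S$.

This property can be checked in time $L^{O(k)}$. It follows from DQRAT⁺ by Theorem 2. On the formulas of Theorem 4, it even follows from DQIOR.

**Theorem 9.** *Let $C$ have $\mathrm{DQRAT}^k$ on $\ell$ with respect to $\Pi:\varphi$.*

1. *If $\ell$ is existential, then $\Pi:\varphi$ and $\Pi:\varphi\wedge C$ are equi-satisfiable.*
2. *If $\ell$ is universal, then $\Pi:\varphi\wedge C$ and $\Pi:\varphi\wedge(C\setminus\{\ell\})$ are equi-satisfiable.*

*Proof.* Let $s$ be a Skolem function for $\Pi:\varphi$, and let $\mu,\nu\in\mathcal A(X)$ agree on $S$. Give each variable $v$ its value under $s[\mu]$, and give $v'$ the value of $v$ under $s[\nu]$. This is consistent when $v'=v$. We call it evaluation at $(\mu,\nu)$.

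Every full resolvent is true at $(\mu,\nu)$. If $E_0$ was accepted, this follows from Theorem 2 and $E_0\subseteq E$. If $E$ was accepted, it follows because using $s_y$ for both $y$ and $y'$ gives a Skolem function for $\Psi^S$.

In each statement, the second formula implies the first. It remains to repair a Skolem function $s$ for the first.

*Existential pivot.* Call $\sigma\in\mathcal A(S)$ *bad* if $s[\mu]$ falsifies $C$ for some extension $\mu$ of $\sigma$, called a *witness*. Change $s_{\operatorname{var}(\ell)}$ so that $\ell$ is true at all bad $\sigma$. Now $C$ is always true.

A clause $D\in\varphi$ can only be harmed if it contains $\neg\ell$, and only at an assignment $\nu$ whose restriction to $S$ is bad. Let $\mu$ be a witness for that restriction. Evaluating $E$ at $(\mu,\nu)$ shows that $s[\nu]$ satisfies $D\setminus\{\neg\ell\}$. These literals are unchanged, so $D$ stays true.

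*Universal pivot.* Let $x=\operatorname{var}(\ell)$. Call $\sigma$ bad if $s[\mu]$ falsifies $C\setminus\{\ell\}$ for some extension $\mu$. Such a witness satisfies $\ell$, because $s$ satisfies $C$. If $\nu|_S$ is bad, let $\hat\nu$ be $\nu$ with $\ell$ made false. Otherwise let $\hat\nu=\nu$.

Define $\hat s$ by giving each existential $y$ at $\nu$ its value under $s[\hat\nu]$. This is a candidate. If $x\notin D_y$, nothing changes. If $x\in D_y$, then $S\subseteq D_y$, so the values on $D_y$ determine whether $\nu|_S$ is bad.

If $\nu|_S$ is not bad, then $\hat s[\nu]=s[\nu]$ satisfies $\varphi$ and $C\setminus\{\ell\}$. Suppose that it is bad, with witness $\mu$. The assignments $\hat s[\nu]$ and $s[\hat\nu]$ differ at most on $x$, and $s[\hat\nu]$ falsifies $\ell$. So $\hat s[\nu]$ satisfies $C\setminus\{\ell\}$ and all clauses of $\varphi$ without $\neg\ell$.

For a clause $D$ containing $\neg\ell$, evaluate $E$ at $(\mu,\hat\nu)$. There $C\setminus\{\ell\}$, $\neg\ell$, and $\ell'$ are false. Hence $s[\hat\nu]$ satisfies $D\setminus\{\neg\ell\}$, and so does $\hat s[\nu]$. ∎

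The new property can hold even when the semantic property DQIOR fails on every literal.

**Example 2.** Consider

$$\forall x\,\exists p(\emptyset)\,\exists q(\emptyset)\,\exists y(x)\,\exists z(x):\ (\neg p\vee y)\wedge(q\vee y)\wedge(\neg q\vee z)\wedge(p\vee z)$$

and $C=p\vee q$. On either pivot, the only outer resolvent is $C$ itself. It is not implied, as the Skolem function $p=q=0$, $y=z=1$ shows. The only full resolvent on $p$ is $p\vee q\vee y'$, which contains the clause $q\vee y'$ of $\Psi^\emptyset$. So $C$ has $\mathrm{DQRAT}^1$ on $p$.

## 4. Conclusion

Exchanging units between abstractions strictly strengthens the implication test of Wimmer and Hu [23], and with it vivification, UPLA, and DQRAT⁺. For fixed $k$, the test still takes polynomial time. On the satisfiable DQBFs over a finite shape set, some $\mathsf T_k$ is exact whenever any polynomial-time test is. For Horn formulas of width $k$, the exponent of its running time is optimal up to a constant factor.

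We have not evaluated the tests experimentally, and the full families $F_k$ may be too large in practice. Lemma 2 holds for every set of views containing $\bullet$, so an implementation can start with $\bullet$ and the abstraction of [23] and add further views as its budget allows. Finding good rules for choosing them is left for future work.
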